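\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,fullpage,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rn}{\mathcal{R}^\star_n}
\newcommand{\ind}[1]{\llbracket #1 \rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ha}{\rho_{\mathrm{Ha}}}

\title{Minimax Rates for Cost-Sensitive Classification:\\ A Trichotomy for All Finite Cost Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

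\begin{document}
\maketitle

\begin{abstract}
We classify the distribution-free minimax rates of cost-sensitive classification, for every finite cost matrix and every hypothesis class. With $n$ examples, the minimax excess cost either stays bounded away from zero, or has exact order $n^{-1/2}$, or is $O(\log n/n)$. A combinatorial criterion decides which case holds. For a class of Natarajan dimension $V$, the risk lies between $\sqrt{D/n}$ and $\sqrt{D/n}+V\log(en/V)/n$, up to factors that depend only on the matrix. Here $D$ is the dimension obtained by using only those pairs of decisions that the costs can bring to a tie. For regular matrices and $V\ge2$ the only rates are $1$, $n^{-1/2}$, $\log n/n$ and $1/n$. For general matrices the fast case contains infinitely many distinct rates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In cost-sensitive classification a matrix assigns a cost to each pair of a decision and an outcome, and the learner tries to match the expected cost of the best rule in a given class \cite{elkan,abe}. The decisions need not be guesses of the outcome. A learner may abstain, choose an intermediate grade, or return a short list of labels.

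Kamalaruban and Williamson \cite{kw} asked how the costs affect the statistical hardness of this problem. They extended the lower bound of Massart and N\'ed\'elec \cite{mn} to two labels with unequal costs, and left example-dependent costs open. With two decisions and no margin condition, the costs affect only the constant in front of $\sqrt{V/n}$. With more decisions they matter much more. A cheap abstention turns the rate $n^{-1/2}$ into $\log n/n$ \cite{bz}, and lists make some classes of infinite Natarajan dimension learnable \cite{cp}. Such effects have been studied one loss at a time. To our knowledge, it was not known which rates a cost matrix can produce, or how to read the rate off the matrix and the class.

\paragraph{Minimax Rates}
We treat every finite matrix and every class, with no assumption on the distribution. This includes example-dependent cost vectors that range over a polytope.
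\begin{itemize}
\item There are three regimes, with a necessary and sufficient condition for each: a positive limit, the rate $\Theta(n^{-1/2})$, and a rate $O(\log n/n)$ (Theorem~\ref{thm:main}). In particular, rates such as $n^{-1/3}$, $\sqrt{\log n/n}$, $n^{-2/3}$ and $\log^2 n/n$ never occur.
\item For classes of finite Natarajan dimension, the coefficient of $n^{-1/2}$ is governed by a smaller dimension that depends on the costs (Theorem~\ref{thm:quant}).
\item For regular matrices the fast regime splits into $1/n$ and $\log n/n$ (Corollary~\ref{cor:regular}). No finite list of rates covers all matrices (Proposition~\ref{prop:exotic}).
\end{itemize}
The main difficulty is that a learnable problem need not satisfy uniform convergence. A rich class can fit the outcomes point by point, and thereby imitate a decision that the class never takes. Ties between such imitated decisions can force the slow rate even when no two decisions taken by the class are tied. We show that ties, real or imitated, are the only obstruction to fast rates in a learnable problem.

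\paragraph{Earlier Work}
A finite Natarajan dimension gives the upper bound $O(n^{-1/2})$ by uniform convergence \cite{natarajan,bchl}. For realizable data, Bressan et al.\ \cite{bressan} use cube dimensions to characterize the achievable levels of a general cost. The limit in Theorem~\ref{thm:main}(a) is an agnostic counterpart of their result, and our main contribution concerns the rates. Known conditions for fast rates, such as stochastic mixability, involve the distribution \cite{vanerven}. The principle that two competing minimizers force slow rates is classical \cite{lbw}. The fast rate of Bousquet and Zhivotovskiy \cite{bz} for abstention, and the logarithm-free rate of Zou \cite{zou} for partial concept classes \cite{ahhm}, are in expectation special cases of Theorem~\ref{thm:main}. For the zero-one and list losses, bounds that allow arbitrarily many labels are known up to logarithmic factors \cite{cohen,pabbaraju,li}. Our constants depend on the matrix, so we do not subsume those results. The form of our theorem, and the decomposition of the simplex into cells, follow the classification of partial monitoring games \cite{bartok}, where the difficulty comes from limited feedback.

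Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:hardness} states the tools, the main results and examples, and Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:dims} recalls the standard dimensions.

\section{Preliminaries and Background}
\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\ind{\cdot}$ for an indicator, $\Ha$ for the Hamming distance, and $\cP(O)$ for the distributions on $O$. The mean of $g$ under $P$ is $Pg$, and $\ip{p}{v}=\sum_y p(y)v(y)$. Logarithms are natural. The letter $K$ denotes a positive constant that depends only on the cost matrix and may change from line to line. In Lemma~\ref{lem:cover} it depends only on the alphabet size.

\subsection{Cost-sensitive Classification}
Let $\cA$ be a finite set of \emph{actions}, $\cY$ a finite set of \emph{outcomes}, and $c:\cA\times\cY\to[0,1]$ a cost matrix. Let $\Lambda$ be the set of its entries. For a mixed action $q\in\cP(\cA)$ put $c(q,y)=\sum_a q(a)c(a,y)$. To avoid questions of measurability, the instance space $\cX$ is countable. A classifier is a map $h:\cX\to\cP(\cA)$, and its loss is $\ell_h(x,y)=c(h(x),y)$.

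Fix a nonempty class $\cF\subseteq\cA^\cX$. A learner $\hat h$ maps $n$ independent examples from $P\in\cP(\cX\times\cY)$ to a classifier, which need not belong to $\cF$. The \emph{minimax risk} is
\[
\Rn:=\max\Big\{0,\ \inf_{\hat h}\sup_P\Big(\E P\ell_{\hat h}-\inf_{f\in\cF}P\ell_f\Big)\Big\}.
\]
We take the positive part because the learner may have better actions than those $\cF$ uses.

\paragraph{Example-dependent costs.}
Suppose instead that each example carries its own cost vector from a polytope in $[0,1]^\cA$, as in \cite{zla,abe}. Replacing each observed vector by a random vertex with the same mean preserves the risk of every classifier. The minimax risk therefore equals that of the matrix whose outcomes are the vertices.

\subsection{Profiles and Ties}
The Bayes cost of $p\in\cP(\cY)$ is $\phi(p)=\min_a\ip{p}{c(a,\cdot)}$, and $T_p$ is the set of minimizing actions. The \emph{cell} $\{p:a\in T_p\}$ of an action $a$ is a polytope. Let $\Pi$ be the finite set of vertices of the cells. It contains all point masses. Fix $\gamma\in(0,1]$ such that
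\begin{equation}
\label{eq:gamma}
\ip{p}{v}>\phi(p)\ \Longrightarrow\ \ip{p}{v}\ge\phi(p)+\gamma\qquad\text{for all }p\in\Pi,\ v\in\Lambda^\cY .
\end{equation}
For nonempty $O\subseteq\cY$ and $v:O\to\mathbb R$, the \emph{advantage} of $v$ is $\adv(v):=\max_{p\in\cP(O)}(\phi(p)-\ip pv)$.

\begin{lemma}
\label{lem:dual}
The maximum defining $\adv(v)$ is attained at a point of $\Pi$, and
\[
\adv(v)=\min_{q\in\cP(\cA)}\max_{y\in O}\,(c(q,y)-v(y)).
\]
\end{lemma}

\begin{definition}
A \emph{profile} is a map $v:O\to\Lambda$, where $\emptyset\ne O\subseteq\cY$. The class $\cF$ \emph{attains} $v$ on a sequence $x_1,\dots,x_m$, with repetitions allowed, if for every $(y_1,\dots,y_m)\in O^m$ some $f\in\cF$ satisfies
\[
c(f(x_i),y_i)=v(y_i)\qquad\text{for all }i\in[m].
\]
Let $\dim(v)$ be the supremum of the lengths of such sequences. Let $\dim(v,v')$ be the supremum of the lengths of sequences on which $\cF$ attains both $v$ and $v'$.
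\end{definition}

\begin{definition}
A \emph{tie} is a pair of distinct profiles $v,v'$ on the same set $O$ such that $\ip pv=\ip{p}{v'}=\phi(p)$ for some $p$ with support exactly $O$. Two actions $a,b$ are \emph{tied} if, for some $p$, both lie in $T_p$ and their costs differ somewhere on the support of $p$.
\end{definition}

If $\cF$ takes two tied actions at a point, then repeating that point gives a tie of infinite dimension.

\subsection{Divergences}
Put $\He^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We use the standard bound $\frac12\|P^n-Q^n\|_1\le\sqrt n\,\He(P,Q)$ and Fano's inequality \cite{tsybakov}. We also use the following consequence of the Donsker--Varadhan formula and Jensen's inequality. Let $\nu$ be a fixed distribution on a finite set, and let $\Phi(\vartheta)$ be random variables with $\E e^{\Phi(\vartheta)}\le1$ for each $\vartheta$ in that set. Then every random distribution $Q$ on the set satisfies
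\begin{equation}
\label{eq:dv}
\E\sum_\vartheta Q(\vartheta)\Phi(\vartheta)\ \le\ \E\,\KL(Q\|\nu).
\end{equation}

\section{Hardness of Cost-sensitive Classification}
\label{sec:hardness}
We first study two auxiliary problems. A testing problem gives the lower bounds, and a list prediction problem gives the upper bounds.

\subsection{Bounds for Two Auxiliary Problems}
The first statement is a version of Assouad's method \cite{tsybakov} in which the benchmark need not be Bayes optimal.

\begin{proposition}
\label{prop:assouad}
Let $(v_j^+,v_j^-)$, $j\in[D]$, be ties on sets $O_j$, and let $n\ge D$. There are $p_j^\pm\in\cP(O_j)$ with the following property. Let $\sigma$ be uniform on $\{+,-\}^D$, and let $P_\sigma$ have uniform marginal on $[D]$ and conditional law $p_j^{\sigma_j}$ at $j$. Every learner given $n$ examples from $P_\sigma$ satisfies
\[
\E\Big[P_\sigma\ell_{\hat h}-\frac1D\sum_j\ip{p_j^{\sigma_j}}{v_j^{\sigma_j}}\Big]\ \ge\ \frac1K\sqrt{\frac Dn}.
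\]
\end{proposition}

The next lemma lets us treat profiles of infinite dimension as if they were actions taken by $\cF$.

\begin{lemma}
\label{lem:sim}
Let $v,v'$ be profiles on $O$, possibly equal, with $\dim(v,v')=\infty$. For every $n$ and $\eta>0$ there is $M\in\cP(\cX)$ such that, for each $p\in\cP(O)$, some random distribution $P$ has both of these properties:
\begin{enumerate}
\item $\E\inf_{f\in\cF}P\ell_f\le\min\{\ip pv,\ip{p}{v'}\}$;
\item the mixture $\E P^{n+1}$ is within total variation distance $\eta$ of $(M\times p)^{n+1}$.
\end{enumerate}
\end{lemma}

For the list problem, let $\Sigma$ be a finite alphabet and $\cH$ a collection of subsets of $\cX\times\Sigma$. A sequence in $\cX\times\Sigma$ is \emph{feasible} if one member of $\cH$ contains all its terms. Let $\cB$ be a family of nonempty subsets of $\Sigma$, called \emph{forbidden}. A list $\mu\subseteq\Sigma$ is \emph{allowed} if it contains no forbidden set. We say that $(\cH,\cB)$ has \emph{dimension at most $d$} if there are no $B\in\cB$ and $x_1,\dots,x_{d+1}$ such that $(x_i,b_i)_{i\le d+1}$ is feasible for all $b\in B^{d+1}$. In the next two lemmas $(\cH,\cB)$ has dimension at most $d$, where $d\ge1$.

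\begin{lemma}
\label{lem:list}
Let $K_0=|\Sigma|2^{|\Sigma|}$. One can assign an allowed list $\mu(S,x)$ to every finite sequence $S$ in $\cX\times\Sigma$ and every $x\in\cX$ so that, for every exchangeable and almost surely feasible sequence $(X_i,U_i)_{i\le r+1}$,
\[
\mathbb P\big[U_{r+1}\notin\mu\big((X_i,U_i)_{i\le r},X_{r+1}\big)\big]\le\frac{K_0d}{r+1}.
\]
\end{lemma}

\begin{lemma}
\label{lem:cover}
Fix $x_1,\dots,x_n$ and an integer $k\ge0$. There is a distribution $\nu_k$ on $n$-tuples $(\mu_1,\dots,\mu_n)$ of allowed lists such that, whenever $(x_i,u_i)_{i\le n}$ is feasible, some distribution $Q_{k,u}$ satisfies
\[
\KL(Q_{k,u}\|\nu_k)\le Kdk^2,\qquad \E_{\mu\sim Q_{k,u}}\#\{i:u_i\notin\mu_i\}\le2^{-k}n .
\]
For $k=0$ all the lists are empty.
\end{lemma}

Both lemmas adapt known methods. Lemma~\ref{lem:list} is a one-inclusion argument \cite{hlw,cp,bressan}, and we bound the density by polynomials, in the manner of \cite{smolensky,pabbaraju}. Lemma~\ref{lem:cover} uses boosting, as in \cite{dmy,ahhm}. It plays the role of the approximate disambiguations used in \cite{zou}.

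\subsection{Minimax Rates for Cost-sensitive Classification}
Define
\begin{align*}
\alpha&:=\max\big(\{0\}\cup\{\adv(v):\dim(v)=\infty\}\big),\\
d_1&:=\max\big(\{1\}\cup\{\dim(v):\adv(v)>\alpha\}\big),\\
d_2&:=\max\big(\{d_1\}\cup\{\dim(v,v'):(v,v')\text{ is a tie}\}\big),
\end{align*}
where $v,v'$ range over profiles. There are finitely many profiles, so $d_1$ is always finite.

\begin{theorem}[Trichotomy]
\label{thm:main}
For every finite cost matrix and every class $\cF$:
\begin{enumerate}
\item[(a)] $\alpha\le\Rn\le\alpha+K\sqrt{d_1/n}$ for all $n\ge1$.
\item[(b)] If $\alpha=0$ and $d_2=\infty$, then $\Rn\ge1/(K\sqrt n)$ for all $n\ge1$.
\item[(c)] If $\alpha=0$ and $d_2<\infty$, then $\Rn\le K\dfrac{d_2\log(en/d_2)}{n}$ for all $n\ge d_2$.
\end{enumerate}
Hence exactly one of the following holds: $\Rn\to\alpha>0$, or $\Rn=\Theta(n^{-1/2})$, or $\Rn=O(\log n/n)$.
\end{theorem}

The learner for (c) starts from an empirical risk minimizer and a second hypothesis that is nearly as good but has different losses. This choice is modelled on the star algorithm \cite{audibert} and on \cite{bz}. Neither hypothesis need generalize. Instead we apply list prediction to their joint losses, and the absence of ties yields an action that beats their average wherever their losses differ. The resulting offset inequality \cite{lrs} is combined with a short description of the new predictor relative to the previous one. Iterating leaves a single logarithm.

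For classes of finite Natarajan dimension we can also determine the dependence on the class. Let $V$ be the Natarajan dimension of $\cF$. The \emph{tie dimension} $D\le V$ is defined in the same way, except that the two actions used at each point must be tied (Appendix~\ref{sec:dims}). Call the matrix \emph{irredundant} if every action $a$ has $T_p=\{a\}$ for some $p$.

\begin{theorem}
\label{thm:quant}
For every finite cost matrix, every class with $1\le V<\infty$, and every $n\ge V$,
\[
\frac1K\sqrt{\frac Dn}\ \le\ \Rn\ \le\ K\left(\sqrt{\frac Dn}+\frac{V\log(en/V)}{n}\right).
\]
If the matrix is irredundant, then also $\Rn\ge K^{-1}\min\{1,(V-1)/n\}$, for all $n\ge1$ and all $V\le\infty$.
\end{theorem}

For an irredundant matrix and $V\ge2$, the sample complexity at small accuracy $\varepsilon$ is therefore $D/\varepsilon^2+V/\varepsilon$, up to a factor $\log(1/\varepsilon)$ in the second term only. The learner collects the votes of empirical risk minimizers on random halves of the sample, and then replaces the vote by a mixed action that dominates it. The leave-one-out accounting for random halves is taken from Mathiasen, Qian and Zhivotovskiy \cite{mqz}.

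Call an irredundant matrix \emph{regular} if any two distinct actions that lie in a common $T_p$ are tied. For instance, a square matrix with zero diagonal is regular if no two actions have the same cost on any outcome. Let $\mathfrak s$ be the star number of $\cF$ \cite{hy}, which plays a similar role under margin conditions \cite{zh}.

\begin{corollary}
\label{cor:regular}
For a regular matrix and a class with $V\ge2$, as $n\to\infty$,
\[
\Rn\asymp\begin{cases}
1&\text{if }V=\infty,\\
n^{-1/2}&\text{if }V<\infty,\ D\ge1,\\
\log n/n&\text{if }V<\infty,\ D=0,\ \mathfrak s=\infty,\\
1/n&\text{if }V<\infty,\ D=0,\ \mathfrak s<\infty .
\end{cases}
\]
\end{corollary}

So the logarithm in the two theorems cannot be removed. Without regularity there are further rates.

\begin{proposition}
\label{prop:exotic}
There is a matrix with five actions and two outcomes such that, for every function $\omega\ge1$ with $\omega(n)\to\infty$, some class satisfies $n\Rn\to\infty$ and $n\Rn=O(\omega(n))$.
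\end{proposition}

\subsection{Examples}

\paragraph{Two labels.} In the matrix of \cite{kw} the two actions are tied. So $D=V$ and the rate is $\sqrt{V/n}$.

\paragraph{Ordered labels.} Let $\cA=\cY=\{0,1,2\}$, $\cX=[V]$, and $\cF=\{0,2\}^V\cup\{(1,\dots,1)\}$. Under the cost $|a-y|/2$, the actions $0$ and $2$ are tied and $D=V$. Under the cost $(a-y)^2/4$, only consecutive actions are tied and $D=1$. Changing the costs thus divides the leading term of the sample complexity by $V$. For the zero-one loss, such a separation between the two terms needs a growing number of labels \cite{cohen,li}.

\paragraph{Abstention.} Add to the zero-one matrix an action of constant cost in $(0,1/2)$, and suppose that $\cF$ never abstains. The matrix is regular and $D=0$, so Corollary~\ref{cor:regular} says exactly when the logarithm of \cite{bz} is needed. With two labels, we may also let $\cF$ use an action ``undefined'' of constant cost $1$. Then $\cF$ is a partial concept class. Profiles of positive dimension take values in $\{0,1\}$, and no two of them form a tie. The only one with positive advantage is $(0,0)$, whose dimension is the VC dimension $d$ of $\cF$. Theorem~\ref{thm:main}(c) gives the rate $d\log(en/d)/n$, although uniform convergence can fail.

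\paragraph{Lists.} Let the actions be the subsets of $\cY$ of size at most $r$, where $r\ge2$, with cost $\ind{y\notin a}$. Let $\cF$ consist of single-label classifiers. Write $d^{(j)}$ for the largest $m$ such that a restriction of $\cF$ contains a cube $J^m$ with $|J|=j$. A profile of positive dimension has the form $\ind{y\notin J}$ with $J\subseteq O$. Positive advantage requires $|J|>r$, and a tie requires $|J|\ge r$. If $1\le d^{(r+1)}<\infty$, we get $\Rn\le K\sqrt{d^{(r+1)}/n}$, with no logarithm. If $d^{(r)}<\infty$, we get $\Rn=O(\log n/n)$. So one spare place in the list gives a fast rate.

Finally, take $r=2$, $\cY=\{1,2,3\}$ and $\cF=\{1,2\}^{\mathbb N}\cup\{1,3\}^{\mathbb N}$. No two actions taken by $\cF$ are tied. Yet the profiles $\ind{y=3}$ and $\ind{y=2}$ form a tie of infinite dimension, and the rate is $\Theta(n^{-1/2})$. This is why Theorem~\ref{thm:main} is stated in terms of profiles.

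\section{Conclusion}
\label{sec:conclusion}
The costs determine the regime through two finite families of objects. A profile of positive advantage prevents learning if the class attains it on arbitrarily long sequences. A tie attained on arbitrarily long sequences prevents fast learning. There are no other obstructions. The following questions remain open.
\begin{enumerate}
\item Our constants can be very large, and our bounds are in expectation. What is the sharp dependence on the matrix and on a confidence parameter?
\item Which dimension gives the coefficient of $n^{-1/2}$ when the Natarajan dimension is infinite?
\item Which rates occur when the cost vectors range over a convex set that is not a polytope?
\end{enumerate}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{The auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The identity is von Neumann's minimax theorem. The set $\cP(O)$ is covered by its intersections with the cells. Each intersection is a face of a cell, and $\phi(p)-\ip pv$ is linear on it. So the maximum is attained at a vertex of a cell.
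\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:assouad}]
Fix a witnessing distribution for each of the finitely many ties, and let $p_j$ be the one for $(v_j^+,v_j^-)$. Put
\[
w_j(y)=p_j(y)\big(v_j^-(y)-v_j^+(y)\big),\qquad s_j^2=\ip{w_j}{v_j^--v_j^+}.
\]
Then $\sum_yw_j(y)=0$ and $s_j^2\ge1/K$. By Cauchy--Schwarz, $\|w_j\|_1\le s_j$. Let $\delta=\sqrt{D/(8n)}$ and $p_j^\pm=p_j\pm\delta w_j$. These are distributions on $O_j$, and
\[
\E\ip{p_j^{\sigma_j}}{v_j^{\sigma_j}}=\phi(p_j)-\delta s_j^2/2 .
\]
We have $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$. So if $\sigma,\sigma'$ differ only at $j$, then $\He^2(P_\sigma,P_{\sigma'})\le2\delta^2s_j^2/D$, and $\frac12\|P_\sigma^n-P_{\sigma'}^n\|_1\le s_j/2$. The statistic $\ip{w_j}{c(\hat h(j),\cdot)}$ ranges over an interval of length at most $s_j$. Its means under $\sigma$ and $\sigma'$ therefore differ by at most $s_j^2/2$. It follows that
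\[
\E\ip{p_j^{\sigma_j}}{c(\hat h(j),\cdot)}\ \ge\ \phi(p_j)+\delta\,\E\,\sigma_j\ip{w_j}{c(\hat h(j),\cdot)}\ \ge\ \phi(p_j)-\delta s_j^2/4 .
\]
Subtract, and average over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Attainment passes to subsequences. Suppose that a point $x$ occurs $|O|$ times in a sequence on which both profiles are attained. Assign all the outcomes in $O$ to these occurrences. This gives $f,f'\in\cF$ with $c(f(x),\cdot)=v$ and $c(f'(x),\cdot)=v'$ on $O$. Take $M$ to be the point mass at $x$, and $P=M\times p$.

Otherwise, for every $N$ both profiles are attained on some $N$ distinct points $x_1,\dots,x_N$. Let $M$ be uniform on these points. Draw $y_1,\dots,y_N$ independently from $p$, and let $P$ be uniform on the pairs $(x_i,y_i)$. Then $\inf_fP\ell_f\le N^{-1}\sum_iv(y_i)$, and likewise for $v'$. This gives the first property. If $n+1$ draws from $P$ have distinct instances, their outcomes are independent with law $p$. So the total variation distance is at most $(n+1)^2/N$, and we take $N$ large.
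\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Fix $x_1,\dots,x_m$, and let $H\subseteq\Sigma^m$ consist of the strings $u$ for which $(x_i,u_i)_i$ is feasible. Fix $B\in\cB$, and put $k=|B|$. A \emph{$B$-line in direction $i$} is a set of $k$ strings of $H$ that agree outside coordinate $i$ and whose $i$th symbols exhaust $B$. Lines in different directions are counted separately.

We claim that every $U\subseteq H$ contains at most $d|U|$ $B$-lines. Group the strings of $U$ by the positions and values of their symbols outside $B$. Each line lies in one group. So we may assume that $U\subseteq B^I$ for a set $I$ of coordinates, and that the projection of $U$ to any $d+1$ of them misses a pattern. For $k=1$ the claim is now immediate. For $k\ge2$, identify $B$ with a set of real numbers. The monomials with all exponents at most $k-1$ span $\mathbb R^U$. Call a variable \emph{saturated} in a monomial if its exponent is $k-1$.

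Suppose a monomial has a set $I'$ of $d+1$ saturated variables, and let $b\in B^{I'}$ be a missing pattern. The polynomial $\prod_{i\in I'}\prod_{b'\in B\setminus\{b_i\}}(u_i-b')$ vanishes on $U$. Multiplying it by the rest of the monomial expresses that monomial, on $U$, through monomials of smaller total degree with all exponents at most $k-1$. So $\mathbb R^U$ has a basis of monomials with at most $d$ saturated variables each.

Now consider the divided differences of order $k-1$ along the lines in direction $i$. These functionals are nonzero and have disjoint supports, so they are linearly independent. They annihilate every basis monomial in which $u_i$ is not saturated. Hence the number of lines in direction $i$ is at most the number of basis monomials in which $u_i$ is saturated. Summing over $i$ proves the claim.

By Hall's theorem, we can assign each $B$-line to one of its strings so that every string receives at most $d$ of them. Do this for all $B\in\cB$. Given all symbols except the $i$th, list those symbols whose insertion gives a string of $H$ that received no line in direction $i$. This list is allowed, because a forbidden subset would give an unassigned line. For each $u\in H$, the list omits $u_i$ for at most $|\cB|d$ indices $i$.

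To define $\mu(S,x)$, put the terms of $S$ and the query $x$ in uniformly random order, and apply this rule. Keep the symbols that are omitted with probability less than $1/|\Sigma|$. By a union bound, the result is an allowed list. It is symmetric in $S$. On any feasible sequence it makes at most $|\Sigma||\cB|d\le K_0d$ leave-one-out omissions. Exchangeability completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Assume $k\ge1$. Let $b=4^{|\Sigma|}$ and $r=bK_0d$. Give each index weight $1$, and repeat the following for $k$ rounds. Draw $r$ indices independently, in proportion to the weights, and let $S$ be the corresponding sequence of pairs $(x_i,u_i)$. Multiply by $b$ the weight of every $i$ with $u_i\notin\mu(S,x_i)$. At the end, let $\mu_i$ consist of the symbols that $\mu(S,x_i)$ omitted in fewer than $k/|\Sigma|$ rounds. Let $Q_{k,u}$ be the law of $(\mu_i)_i$.

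Every round omits a symbol of each forbidden set, so $\mu_i$ is allowed. By Lemma~\ref{lem:list}, each round at most doubles the expected total weight. If $u_i\notin\mu_i$, the final weight of $i$ is at least $b^{k/|\Sigma|}=4^k$. So the expected number of such $i$ is at most $2^kn/4^k$.

The lists are a function of the transcript of the $rk$ drawn pairs $(i,u_i)$, and this function does not depend on $u$. Let $\nu_k$ be their law when the transcript is uniform on $([n]\times\Sigma)^{rk}$. In the actual process each draw has conditional probability at most $b^k/n$. Therefore $\KL(Q_{k,u}\|\nu_k)\le rk\log(|\Sigma|b^k)\le Kdk^2$.
\end{proof}

\subsection{Theorem~\ref{thm:main}, parts (a) and (b)}

\begin{proof}
\textbf{Lower bounds.} Let $\dim(v)=\infty$, and let $p$ attain $\adv(v)$. Under $M\times p$ every classifier has risk at least $\phi(p)$. Apply Lemma~\ref{lem:sim} with $v'=v$ to the $n$ training examples and one test example. This gives $\Rn\ge\adv(v)-\eta$ for every $\eta>0$, so $\Rn\ge\alpha$.

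If $d_2=\infty$, some tie has infinite dimension. Take $p^\pm$ from Proposition~\ref{prop:assouad} with $D=1$. Under $M\times p^\sigma$ the instances are independent of $\sigma$ and of the outcomes, so they only randomize the learner. The proposition and Lemma~\ref{lem:sim} give $\Rn\ge1/(K\sqrt n)-\eta$. This proves (b).

\textbf{Reduction to a sequential game.} For the upper bound in (a), write $d=d_1$. We may assume $n\ge d$. Fix $x_1,\dots,x_n$. At step $t$, a forecaster who knows these points and $y_1,\dots,y_{t-1}$ chooses a mixed action $q_t$. Its regret is $\sum_tc(q_t,y_t)-\min_f\sum_tc(f(x_t),y_t)$. It is enough to bound the minimax regret by $\alpha n+K\sqrt{dn}$. Indeed, given a sample and a test point $x$, choose $t$ uniformly, replace $X_t$ by $x$, and output $q_t$. The expected excess risk of this learner is at most $1/n$ times the minimax regret.

The regret is affine in the forecaster's strategy. By the minimax theorem, it suffices to bound, for an arbitrary law of $Y\in\cY^n$,
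\[
R:=\E\sum_t\big(\phi(p_t)-\ell_t\big),\qquad \ell_t:=c(f_Y(x_t),Y_t)+\alpha,
\]
by $K\sqrt{dn}$. Here $p_t$ is the law of $Y_t$ given $Y_1,\dots,Y_{t-1}$, and $f_Y$ is a best hypothesis for $Y$.

\textbf{Approximation from one side.} Take $\Sigma=\cY\times\Lambda$. Let $\cH$ consist of the sets $\{(x,(y,\ell_f(x,y))):x\in\cX,y\in\cY\}$, $f\in\cF$. Forbid the graphs of the profiles with advantage greater than $\alpha$. The dimension is at most $d$. For a nonempty allowed list $\mu$, the profile $y\mapsto\min\{s:(y,s)\in\mu\}$, defined on the outcomes that occur in $\mu$, has advantage at most $\alpha$. By Lemma~\ref{lem:dual} there is $q_\mu$ with $c(q_\mu,y)\le s+\alpha$ for all $(y,s)\in\mu$. Choose $q_\emptyset$ arbitrarily.

Let $J=\lfloor\log_2(n/d)\rfloor$. Given $Y$, draw lists from $Q_{k,u}$ independently for $k=0,\dots,J$, where $u_t=(Y_t,c(f_Y(x_t),Y_t))$. Let $q_{k,t}$ be the corresponding mixed actions. Put $\ell_{k,t}=c(q_{k,t},Y_t)$ and $\bar\ell_{k,t}=\ip{p_t}{c(q_{k,t},\cdot)}$, and define
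\[
E_k=\E\sum_t(\ell_{k,t}-\ell_t),\qquad W_k=\E\sum_t|\ell_{k,t}-\ell_t|,\qquad G_k=\E\sum_t(\bar\ell_{k,t}-\ell_{k,t}).
\]
Since $\bar\ell_{k,t}\ge\phi(p_t)$, we have $R\le E_k+G_k$ for every $k$. The difference $\ell_{k,t}-\ell_t$ is at most $1$, and is positive only when the list omits $u_t$. Hence
\begin{equation}
\label{eq:onesided}
E_k+W_k\le2^{1-k}n .
\end{equation}

\textbf{Chaining.} We chain with relative entropies, as in \cite{ab}. Level $0$ is deterministic, so $G_0=0$. For two fixed sequences of mixed actions, let $\Delta_t\in[-1,1]$ be the difference of their costs at step $t$, and let $\bar\Delta_t$ be its mean under $p_t$. For $0<\eta\le1/2$, the inequality $e^{-x-x^2}\le1-x$, valid for $|x|\le1/2$, shows that
\[
\E\exp\Big(\eta\sum_t(\bar\Delta_t-\Delta_t)-\eta^2\sum_t|\Delta_t|\Big)\le1 .
\]
Apply \eqref{eq:dv} with $\nu_k\times\nu_{k-1}$. For any $\eta_k\in(0,1/2]$ this gives
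\[
G_k-G_{k-1}\le\eta_k(W_k+W_{k-1})+Kdk^2/\eta_k .
\]
The right sides are nonnegative, so their sum over $k\in[J]$ bounds every $G_k$.

Let $a_0,\dots,a_J$ be proportional to $2^{k/2}$ and sum to $1$, and take $\eta_k=a_k/3$. The coefficient of $W_k$ in that sum is at most $a_k(1+\sqrt2)/3\le a_k$. Average the bounds $R\le E_k+G_k$ with weights $a_k$. Using \eqref{eq:onesided} and $\frac14\le a_k2^{(J-k)/2}\le1$, we get
\[
R\le\sum_{k=0}^Ja_k(E_k+W_k)+\sum_{k=1}^J\frac{Kdk^2}{a_k}\le K\big(n2^{-J/2}+d2^{J/2}\big)\le K\sqrt{dn}.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:main}, part (c)}

\begin{proof}
Write $d=d_2$ and $\kappa=\gamma/2$, and put
\[
\tau(s,s')=\frac{s+s'}2-\kappa\ind{s\ne s'}.
\]

\textbf{Beating the average of two hypotheses.} Take $\Sigma=\cY\times\Lambda\times\Lambda$. Let $\cH$ consist of the sets
\[
\{(x,(y,\ell_f(x,y),\ell_{f'}(x,y))):x\in\cX,\ y\in\cY\},\qquad f,f'\in\cF .
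\]
For profiles $v,v'$ on a common set $O$, forbid $\{(y,v(y),v'(y)):y\in O\}$ if $\adv(v)>0$, or $\adv(v')>0$, or $(v,v')$ is a tie. If all strings over such a set are feasible on a sequence, then $\cF$ attains both $v$ and $v'$ on it. Since $\alpha=0$, the dimension is at most $d$.

We claim that every allowed list $\mu$ has a mixed action $q_\mu$ with
\begin{equation}
\label{eq:mid}
c(q_\mu,y)\le\tau(s,s')\qquad\text{for all }(y,s,s')\in\mu .
\end{equation}
Assume $\mu\ne\emptyset$. For each outcome $y$ occurring in $\mu$, choose a triple $(y,v(y),v'(y))\in\mu$ that minimizes $\tau$. By Lemma~\ref{lem:dual}, it suffices to check that $\ip{p}{\tau(v,v')}\ge\phi(p)$ for each $p\in\Pi$ supported on these outcomes. The chosen triples over the support of $p$ do not form a forbidden set. So $\ip pv\ge\phi(p)$ and $\ip{p}{v'}\ge\phi(p)$. If both are equalities, then $v=v'$ on the support of $p$, and there is nothing more to check. Otherwise \eqref{eq:gamma} gives $\ip{p}{\tau(v,v')}\ge\phi(p)+\gamma/2-\kappa=\phi(p)$. This proves the claim.

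The forbidden sets depend only on the matrix, so the $q_\mu$ can be chosen to depend only on the matrix too. Let $\Lambda^+$ be the finite set consisting of $\Lambda$ and all the numbers $c(q_\mu,y)$. Choose $\beta\in(0,1]$ no larger than the distance between any two distinct elements of $\Lambda^+$. Put
\[
\theta=\kappa/12,\qquad\varepsilon=\theta\beta/12,\qquad k=K_0d/\varepsilon .
\]

\textbf{One stage of the learner.} Let $g$ be a fixed classifier whose losses lie in $\Lambda^+$, and let $m\ge2d$ be even. From $m$ independent examples $Z_i=(X_i,Y_i)$ we construct a classifier $h$, with losses in $\Lambda^+$, such that for every $f^\star\in\cF$, writing $\ell^\star=\ell_{f^\star}$,
\begin{equation}
\label{eq:stage}
\E\big[P(\ell_h-\ell^\star)+\theta P|\ell_h-\ell^\star|\big]\ \le\ \frac\theta4P|\ell_g-\ell^\star|+K\frac{d\log(em/d)}m .
\end{equation}
Choose $\hat f\in\cF$ to minimize $\sum_i\ell_f(Z_i)$. Then choose $\tilde f\in\cF$ to minimize
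\[
\sum_i\big(\ell_f(Z_i)-\kappa\ind{\ell_f(Z_i)\ne\ell_{\hat f}(Z_i)}\big).
\]
Make both choices functions of the unordered sample. Put $s_i=\ell_{\hat f}(Z_i)$, $s_i'=\ell_{\tilde f}(Z_i)$ and $U_i=(Y_i,s_i,s_i')$. Call $i$ \emph{exceptional} unless $s_i=s_i'=\ell_g(Z_i)$, and let $t$ be the number of exceptional indices. With the rule of Lemma~\ref{lem:list}, define
\[
r=\Big\lfloor\frac{km}{t+2k}\Big\rfloor\le\frac m2,\qquad h(x)=q_{\mu((X_i,U_i)_{i\le r},\,x)} .
\]

\textbf{The empirical inequality.} Let $\tau_i=\tau(s_i,s_i')$ and $\ell_i^\star=\ell^\star(Z_i)$. Let $N$ count the indices at which $s_i,s_i',\ell^\star_i$ are not all equal. The two minimality properties give
\begin{align*}
\sum_i\tau_i&=\frac12\sum_is_i+\frac12\sum_i\big(s_i'-\kappa\ind{s_i'\ne s_i}\big)-\frac\kappa2\sum_i\ind{s_i'\ne s_i}\\
&\le\sum_i\ell^\star_i-\frac\kappa2\sum_i\big(\ind{\ell_i^\star\ne s_i}+\ind{s_i'\ne s_i}\big)\ \le\ \sum_i\ell^\star_i-6\theta N .
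\end{align*}
Let $\psi(x)=x+2\theta|x|$, which is increasing and $2$-Lipschitz. We have $|\tau_i-\ell_i^\star|\le3/2$, and this difference vanishes outside the $N$ counted indices. Therefore
\[
\sum_i\psi(\tau_i-\ell_i^\star)\le-3\theta N .
\]
Condition on the unordered sample. This fixes $\hat f,\tilde f,t,r,N$, and leaves the order uniformly random. For $i>m/2$, Lemma~\ref{lem:list} shows that the list at $X_i$ omits $U_i$ with probability at most
\[
\frac{K_0d}{r+1}\le\frac{\varepsilon t+2K_0d}m .
\]
If the list contains $U_i$, then $\ell_h(Z_i)\le\tau_i$ by \eqref{eq:mid}. In any case $\ell_h(Z_i)\le\tau_i+3/2$. Moreover
\[
\E t\le\E N+mP(\ell_g\ne\ell^\star)\le\E N+\frac m\beta P|\ell_g-\ell^\star| .
\]
Since $\varepsilon\le\theta$ and $3\varepsilon/\beta=\theta/4$, we obtain for each $i>m/2$
\begin{equation}
\label{eq:emp}
\E\,\psi\big(\ell_h(Z_i)-\ell_i^\star\big)\le\frac{-3\theta\,\E N+3\varepsilon\,\E t+6K_0d}m\le\frac\theta4P|\ell_g-\ell^\star|+\frac{6K_0d}m .
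\end{equation}

\textbf{Generalization.} Given $g$ and the first half of the sample, $h$ is determined by a \emph{description}: the number $r$, the exceptional indices $i\le r$, and their pairs $(s_i,s_i')$. Decode invalid descriptions arbitrarily. Let $\nu$ choose $r$ uniformly from $\{0,\dots,m/2\}$, mark each $i\le r$ independently with probability $d/m$, and give each marked index a uniform pair from $\Lambda^2$. The expected number of exceptional indices $i\le r$ is $\E[rt/m]\le k$. So the actual description $\vartheta$ satisfies
\begin{equation}
\label{eq:code}
\E\log\frac1{\nu(\vartheta)}\le\log m+d+k\log\frac{|\Lambda|^2m}d\le Kd\log\frac{em}d .
\end{equation}
For a fixed classifier $h'$, put $\Delta=\ell_{h'}-\ell^\star$ and $\lambda=\theta/4$. Since $e^x\le1+x+x^2$ for $x\le1$, and $\psi(\Delta)^2\le4|\Delta|$,
\[
Pe^{-\lambda\psi(\Delta)}\le\exp\big(-\lambda P\psi(\Delta)+4\lambda^2P|\Delta|\big)=\exp\big(-\lambda(P\Delta+\theta P|\Delta|)\big).
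\]
Condition on the first half of the sample, and apply \eqref{eq:dv} to the second half with $Q$ the point mass at $\vartheta$. This gives
\[
\E\big[P(\ell_h-\ell^\star)+\theta P|\ell_h-\ell^\star|\big]\le\frac2m\sum_{i>m/2}\E\,\psi\big(\ell_h(Z_i)-\ell_i^\star\big)+\frac2{\lambda m}\E\log\frac1{\nu(\vartheta)} .
\]
Together with \eqref{eq:emp} and \eqref{eq:code}, this proves \eqref{eq:stage}.

\textbf{Iteration.} We may assume $n\ge4d$. Let $J$ be the largest integer with $2^{J+1}d\le n$. Let $h_0$ be a constant action. For $j\in[J]$, obtain $h_j$ by running one stage with $g=h_{j-1}$ on $2^jd$ fresh examples. Put $E_j=\E P(\ell_{h_j}-\ell^\star)$ and $W_j=\E P|\ell_{h_j}-\ell^\star|$. By \eqref{eq:stage},
\[
4^jE_j\le\theta\big(4^{j-1}W_{j-1}-4^jW_j\big)+Kj2^j .
\]
The first term telescopes, so $\sum_{j=1}^J4^jE_j\le KJ2^J$. Output the mixture of $h_1,\dots,h_J$ with weights proportional to $4^j$. Its expected risk exceeds $P\ell^\star$ by at most $KJ2^{-J}\le Kd\log(en/d)/n$. The learner does not depend on $f^\star$, so (c) follows.
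\end{proof}

\subsection{Theorem~\ref{thm:quant} and Corollary~\ref{cor:regular}}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
\textbf{Lower bounds.} Take $D$ points shattered by tied pairs of actions. The costs of each pair, restricted to the support of a witnessing distribution, form a tie. For every $\sigma$, the benchmark in Proposition~\ref{prop:assouad} is the risk of a member of $\cF$. This gives the first lower bound.

Now let the matrix be irredundant. By continuity there are $\gamma'>0$ and distributions $p_a$ of full support such that, under $p_a$, every action other than $a$ costs at least $\phi(p_a)+\gamma'$. Let $k=\min\{V-1,n\}$, and take $k+1$ points shattered by pairs $(a_i,b_i)$. Put mass $1/(2n)$ on each of the first $k$ points, and the remaining mass on the last. At each point, choose the conditional law to be $p_{a_i}$ or $p_{b_i}$ by a fair coin. Some member of $\cF$ is Bayes optimal at all these points. Each of the first $k$ points is unseen with probability at least $1/2$, and in that case the expected excess cost there is at least $\gamma'/2$. So $\Rn\ge k\gamma'/(8n)$.

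\textbf{Improving on a vote.} For $w\in\cP(\cA)$ and $y\in\cY$, let $T(w,y)$ be a set of largest $w$-mass among $\{T_p:p\in\Pi,\ p(y)>0\}$. Any two actions in $T(w,y)$ are tied or have the same cost on $y$. Put
\[
v(y)=c(w,y)-\gamma\,w\big(\cA\setminus T(w,y)\big).
\]
For $p\in\Pi$, \eqref{eq:gamma} gives $\ip pv\ge\ip{p}{c(w,\cdot)}-\gamma\,w(\cA\setminus T_p)\ge\phi(p)$. By Lemma~\ref{lem:dual} there is a mixed action $q(w)$ with $c(q(w),y)\le v(y)$ for all $y$.

\textbf{The learner.} Keep each training example independently with probability $1/2$. Let $\hat f$ be an empirical risk minimizer on the kept examples, chosen as a function of their multiset. At $x$, predict $q(w)$, where $w$ is the law of $\hat f(x)$ over the subsampling.

Let $m=n+1$, and fix examples $z_i=(x_i,y_i)$, $i\in[m]$. By exchangeability it suffices to bound the total leave-one-out cost minus $\min_f\sum_i\ell_f(z_i)$, and to divide by $m$. Let $\xi_i$ be independent uniform signs, with $\xi_i=-1$ meaning that $z_i$ is kept. Let $w_i$ be the law of $\hat f(x_i)$ given $\xi_i=1$, and put $T_i=T(w_i,y_i)$. These sets do not depend on $\xi$. We have
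\begin{align*}
\sum_ic(q(w_i),y_i)&\le\E\sum_i(1+\xi_i)\big(\ell_{\hat f}(z_i)-\gamma\ind{\hat f(x_i)\notin T_i}\big),\\
\min_f\sum_i\ell_f(z_i)&\ge\E\sum_i(1-\xi_i)\ell_{\hat f}(z_i).
\end{align*}
Define $r(f)=\#\{i:f(x_i)\notin T_i\}$ and $u(f)_i=2\ell_f(z_i)-\gamma\ind{f(x_i)\notin T_i}\in[-1,2]$. The difference to be bounded is then at most
\begin{equation}
\label{eq:offset}
\Omega:=\E\max_{f\in\cF}\big(\ip{\xi}{u(f)}-\gamma r(f)\big).
\end{equation}

\textbf{The case $D=0$.} For each $i$, all actions $f(x_i)$ that lie in $T_i$ have the same cost on $y_i$. So there is a fixed vector $u^0\in[0,2]^m$ with $\Ha(u(f),u^0)\le r(f)$ for all $f$. For fixed $u,u'\in[-1,2]^m$ and $\lambda>0$,
\begin{equation}
\label{eq:hoeff}
\E\exp\big(\lambda\ip{\xi}{u-u'}-5\lambda^2\Ha(u,u')\big)\le1 .
\end{equation}
Let $\cF_x$ be the set of restrictions of $\cF$ to $x_1,\dots,x_m$. Taking $\lambda=\gamma/10$ gives
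\begin{equation}
\label{eq:partition}
\Omega\le\frac{10}\gamma\log\sum_{f\in\cF_x}e^{-\gamma^2r(f)/20}\le K\log|\cF_x| .
\end{equation}

\textbf{The case $D\ge1$.} Apply Lemma~\ref{lem:cover} with $\Sigma=\cA$, with $\cH$ the set of graphs of members of $\cF$, and with the tied pairs forbidden. The dimension is at most $D$. Let $J=\lfloor\log_2(m/D)\rfloor$, and let $f$ be the maximizer in \eqref{eq:offset}. Given $\xi$, draw lists for $(f(x_i))_i$ independently at levels $k=0,\dots,J$.

The members of an allowed list that lie in $T_i$ all have the same cost on $y_i$. Let $u^k_i$ be twice this cost for the $i$th list of level $k$, or $0$ if the list does not meet $T_i$. Then $u^0=0$. Also $u^k_i=u(f)_i$ unless the list omits $f(x_i)$ or $f(x_i)\notin T_i$. By \eqref{eq:dv} and \eqref{eq:hoeff},
\begin{align*}
\E\ip{\xi}{u^k-u^{k-1}}&\le5\lambda_k\big(3\cdot2^{-k}m+\E r(f)\big)+KDk^2/\lambda_k,\\
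\E\ip{\xi}{u(f)-u^J}&\le5\lambda\big(2^{-J}m+\E r(f)\big)+\big(KDJ^2+\log|\cF_x|\big)/\lambda .
\end{align*}
The first line uses $\nu_k\times\nu_{k-1}$, and the second uses the product of $\nu_J$ with the uniform distribution on $\cF_x$. Take $\lambda=\gamma/10$ and $\lambda_k=\gamma2^{(k-J)/2}/40$. The coefficients of $\E r(f)$ then sum to at most $\gamma$, and so
\[
\Omega\le K\big(m2^{-J/2}+D2^{J/2}+\log|\cF_x|\big)\le K\big(\sqrt{Dm}+\log|\cF_x|\big).
\]
In both cases \eqref{eq:hl} gives $\log|\cF_x|\le KV\log(en/V)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Theorem~\ref{thm:quant} gives everything except the lower bound in the third case and the upper bound in the fourth.

Let $\mathfrak s=\infty$ and $M=\lceil\sqrt n\rceil$. Take a star $f_0,\dots,f_{M+1}$ on $x_1,\dots,x_{M+1}$. Let $p_a$ and $\gamma'$ be as in the previous proof, and let $K_1\ge1$ bound all the divergences $\KL(p_a\|p_b)$. Put mass $\pi=\log n/(4K_1n)$ on each of $x_1,\dots,x_M$, and the remaining mass on $x_{M+1}$. Let $P_j$ have conditional law $p_{f_j(x_i)}$ at $x_i$. Then $\KL(P_j^n\|P_0^n)\le\frac14\log n$.

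Choose $j$ uniformly from $[M]$, and draw an action from $\hat h(x_i)$ for each $i\le M$. For $n\ge256$, Fano's inequality shows that these actions differ from $f_j$ somewhere with probability at least $1/4$. Since $f_j$ is Bayes optimal under $P_j$, we get $\Rn\ge\gamma'\pi/4$.

Now let $D=0$ and $\mathfrak s<\infty$. By regularity, $T_i$ contains at most one action that $\cF$ takes at $x_i$. So any two members of $\{f\in\cF_x:r(f)\le r\}$ differ in at most $2r$ coordinates. Fix one member $f_0$, and consider the sets of coordinates where the others differ from it. Take a minimal subfamily with the same union. Each set in it has a coordinate that belongs to no other set in it, and these coordinates form a star. So the union has at most $2r\mathfrak s$ coordinates. By \eqref{eq:hl}, at most $(2r\mathfrak s|\cA|^2+1)^V$ restrictions have $r(f)\le r$. The sum in \eqref{eq:partition} is therefore bounded independently of $n$, and $\Rn=O(1/n)$.
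\end{proof}

\subsection{Proposition~\ref{prop:exotic}}

\begin{proof}
\textbf{Construction.} Let $\cY=\{-1,1\}$ and $\varepsilon=1/8$. We specify gains in $[-1,1]$, and the cost is $(1-\text{gain})/2$. Three actions $a\in\{-1,0,1\}$ gain $ay$. For each $\sigma=\pm1$, a further action $b_\sigma$ gains $\varepsilon$ if $y=\sigma$, and $-1$ otherwise.

For each $k\ge3$, take a finite $k$-regular bipartite graph of girth $g_k\ge6$. The girth can be made arbitrarily large, by \cite{es} and a bipartite double cover. Choose it so large that $g_k\le2n^2$ implies $k\le\omega(n)$. Call the vertices on one side \emph{points} and those on the other side \emph{lines}, and identify a line with its $k$ neighbours. Two lines share at most one point. Let $\cX$ be the disjoint union of the point sets. Let $\cF$ consist of the functions equal to $b_\sigma$ on one line $B$ and to $0$ elsewhere.

\textbf{Upper bound.} Let $m=\lfloor n/2\rfloor\ge1$, and fix a comparator $(B,\sigma)$. Its gain is $G(B)$, where
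\[
G(A)=\varepsilon P(X\in A,Y=\sigma)-P(X\in A,Y=-\sigma).
\]
Given a partition of $\cX$ and $m$ fresh examples, the \emph{copying rule} predicts the outcome of the first example in the same part as the query, or $0$ if there is none. On a part $A$ of positive mass its expected gain is
\[
P(A)\,\E[Y\mid X\in A]^2\,\big(1-(1-P(A))^m\big)\ \ge\ \max\{0,\ 2G(A)-2\varepsilon/m\}.
\]
Indeed, if the right side is positive, then $P(A)>1/m$ and $|\E[Y\mid X\in A]|\ge1-2\varepsilon$. The left side is then at least $\frac9{16}(1-e^{-1})P(A)\ge2\varepsilon P(A)\ge2G(A)$.

The learner averages two copying rules, both run on the last $m$ examples. The first uses the partition into singletons. For the second, let $\mathcal L$ be the set of lines that belong to graphs of girth greater than $2n^2$ and contain two distinct instances among the first $m$ examples. There are at most $n^2$ such lines, so they form a forest together with their points. Root each tree at a point. The children of each line in $\mathcal L$ form one part, and all other points are singletons. Given the partitions, the expected gain of the learner is at least $\sum_A(G(A)-\varepsilon/m)$ for any collection of parts $A$ from the two partitions.

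If $B$ belongs to a graph of girth at most $2n^2$, use its singletons. The learner falls short of $G(B)$ by at most $\varepsilon\omega(n)/m$. Suppose instead that the girth exceeds $2n^2$. If $B\in\mathcal L$, then $B$ is the disjoint union of a singleton and one part of the second partition, so the shortfall is at most $2\varepsilon/m$. If $B\notin\mathcal L$, use only the heaviest point of $B$. The shortfall is then at most $\varepsilon/m+\varepsilon\pi$, where $\pi$ is the mass of the rest of $B$. Sorting the points of $B$ by mass and assigning them alternately splits $B$ into two sets of mass at least $\pi/2$. Hence $\pi\,\mathbb P[B\notin\mathcal L]\le2\pi e^{-m\pi/2}\le2/m$. In all cases $n\Rn=O(\omega(n))$.

\textbf{Lower bound.} Fix $t>0$ and $k$, and let $n$ be large. Put mass $t/(kn)$ on each point of the $k$th graph, and the remaining mass on a point outside it. Under $P_0$ all outcomes are fair coins. Under $P_{B,\sigma}$ the outcome is $\sigma$ on the line $B$, and a fair coin elsewhere. Choose a line $B$ of this graph and a sign $\sigma$ uniformly. The comparator $(B,\sigma)$ gains $\varepsilon t/n$.

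The action $\sigma$ dominates $b_\sigma$, so we may assume that the learner mixes only the actions $-1,0,1$. Let $a(x)\in[-1,1]$ be the mean of its action at $x$. Its expected gain is $(t/n)\,\E[\sigma a(x)]$, where $x$ is uniform on $B$. Given $x$ and $\sigma$, the sample has law $Q=k^{-1}\sum_{B\ni x}P_{B,\sigma}^n$. The density of $P_{B,\sigma}$ with respect to $P_0$ at $(x',y)$ is $1+\sigma y\ind{x'\in B}$. Therefore
\[
\|Q-P_0^n\|_1^2\le\chi^2(Q\|P_0^n)=\frac1{k^2}\sum_{B,B'\ni x}\big(1+P_0(X\in B\cap B')\big)^n-1\le e^{t/k}-1+\frac{e^t}k .
\]
Replacing $Q$ by $P_0^n$ would make $\E[\sigma a(x)]$ zero. So if $k$ is large enough in terms of $t$, then $\E[\sigma a(x)]\le\varepsilon/2$. It follows that $\liminf_nn\Rn\ge\varepsilon t/4$. Since $t$ is arbitrary, $n\Rn\to\infty$.
\end{proof}

\section{Combinatorial Dimensions}
\label{sec:dims}

\begin{definition}
Points $x_1,\dots,x_m$ are \emph{shattered} by pairs of distinct actions $(a_i,b_i)$ if the restriction of $\cF$ to these points contains $\prod_i\{a_i,b_i\}$. The \emph{Natarajan dimension} $V$ is the supremum of such $m$ \cite{natarajan}. The \emph{tie dimension} $D$ is the supremum when every pair is required to be tied.
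\end{definition}

With two actions, $V$ is the VC dimension. By the theorem of Haussler and Long \cite{hl}, the number of restrictions of $\cF$ to $m$ points is at most
\begin{equation}
\label{eq:hl}
\sum_{i=0}^V\binom mi\binom{|\cA|}2^i .
\end{equation}
This is at most $(m|\cA|^2+1)^V$, and at most $(em|\cA|^2/V)^V$ when $m\ge V\ge1$.

\begin{definition}
A \emph{star} on $x_1,\dots,x_m$ consists of $f_0,\dots,f_m\in\cF$ such that, for all $i,j\in[m]$, $f_j(x_i)\ne f_0(x_i)$ if and only if $i=j$. The \emph{star number} $\mathfrak s$ is the supremum of such $m$ \cite{hy}.
\end{definition}

\end{document}
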